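# Excess-of-loss reinsurance when the claims reveal the stochastic factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the excess-of-loss model of Brachetta and Ceci, an observed diffusion drives the claim frequency, the claim sizes and the premia. We ask whether its solution is recovered when the factor is hidden, the premia are computed from past claims, and the portfolio is so large that the claims reveal the factor. We assume a non-degenerate, identifiable scalar factor, bounded smooth time-homogeneous coefficients and finite fourth moments. The portfolio has size $n\to\infty$, with risk aversion and safety loadings of order $n^{-1/2}$. In general the answer is negative. The value converges to the solution of a Hamilton-Jacobi-Bellman equation with an additional term, which involves the Fisher information of the claims. We construct an asymptotically optimal retention. If a higher factor raises the rate of claims above every level and strictly lowers the insurer's risk-adjusted net cost, then in the limit the insurer is strictly better off when nobody observes the factor.

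***Keywords:*** excess-of-loss reinsurance, stochastic factor, partial information, diffusion approximation, Fisher information.

***JEL Classification codes:*** G22, C61, D83.

***MSC Classification codes:*** 93E20, 93E11, 91G05, 60G55.

## 1. Introduction

This paper concerns the role of observability in dynamic excess-of-loss reinsurance. Brachetta and Ceci (2019) maximize expected exponential utility when a diffusion $Y$ affects the claim intensity, the claim size distribution and the premia. They obtain the retention by a pointwise minimization and the value by a Feynman-Kac formula. Under the expected value principle their retention depends neither on $Y$ nor on the claim size distribution, and they regard the latter feature as unrealistic.

Their factor is observed. Several authors have removed this hypothesis. Liang and Bayraktar (2014) use a hidden finite Markov chain, and Bäuerle and Leimcke (2021) learn unknown parameters. Brachetta and Ceci (2020) treat a general hidden Markov factor through a backward stochastic differential equation. Brachetta et al. (2024) consider clustered claims, with premia based on the information shared by insurer and reinsurer. For a diffusion factor the filter is in general infinite-dimensional, so the observed model is much easier to use.

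There is an obvious argument for using it anyway: a large portfolio produces enough claims to estimate $Y$ with arbitrary precision. Our goal is to test this argument. We compare the observed model with the model in which nobody sees $Y$ and the same premium principles are applied to the claim history. We work under the regularity and identifiability conditions of Assumption 2.1, in the diffusion scaling of risk theory (see Iglehart, 1969, and Liang et al., 2020). The results are the following.

1. The conditional variance of $Y_t$ tends to zero, but the limit of the hidden problem has its own HJB equation (Theorem 5.1). A retention $\alpha$ adds to the factor the drift
$$
\eta e^{r(T-t)}\,\frac{\gamma(y)}{\sqrt{I(y)}}\;\partial_y\int_0^\alpha\lambda(y)\bar F(z,y)\,dz ,
$$
where $\gamma$ is the volatility of $Y$ and $I$ is the Fisher information of the claims. This equation, in one space variable, yields an asymptotically optimal strategy. Its first order condition involves the claim size distribution even under the expected value principle.

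2. Suppose that a higher factor raises the rate of claims above every level. Then the two limit equations have the same solution if and only if the minimal risk-adjusted cost rate of the observed model does not depend on the factor. If this rate is strictly decreasing in the factor, observing $Y$ lowers the insurer's certainty equivalent. If it is strictly increasing, observing $Y$ raises it. In both cases the difference has the order of the entire safety loading (Theorem 6.1).

The reason is that the estimation error, although small, is multiplied by a large premium volume. Its accumulated effect correlates the underwriting result with the factor. In the decreasing case this correlation is a hedge, and the uninformed insurer retains more. The comparisons of Liang and Bayraktar (2014) and Brachetta and Ceci (2020), obtained under other hypotheses, go in the opposite direction. To our knowledge, the large-portfolio limit of the hidden problem has not been determined before.

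Three ideas come from elsewhere. That public information can be harmful in risk sharing goes back to Hirshleifer (1971). Hedging demands caused by learning are familiar in portfolio choice (Gennotte, 1986). Finally, Proposition 2.1 is the point process analogue of the small-noise filtering results of Katzur et al. (1984) and Picard (1986), and its proof follows Picard's approach of perturbing the signal path.

Section 2 describes the two information regimes. Section 3 introduces the limit equations, and Section 4 studies the candidate retention. Section 5 proves convergence and asymptotic optimality, and Section 6 compares the two values. Two technical proofs are in the appendices.

## 2. Model formulation

Fix $T>0$. The factor solves
$$
dY_t=b(Y_t)\,dt+\gamma(Y_t)\,dW_t,\qquad Y_0=y_0, \tag{2.1}
$$
and has generator $\mathcal L=b\,\partial_y+\frac12\gamma^2\partial_y^2$. The claims $(T_i,Z_i)$ of a portfolio of size $n\ge1$ form a random measure $m$. Conditionally on $Y$, it is a Poisson random measure with intensity
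$$
n\,\nu(Y_t,dz)\,dt,\qquad \nu(y,dz)=\lambda(y)\,dF(z,y).
$$
All portfolios are defined on one probability space, with the same $Y$. We denote by $\mathbb F$ and $\mathbb G=\{\mathcal G_t\}$ the usual filtrations generated by $(W,m)$ and by $m$, respectively. We put $\bar F=1-F$ and $\bar\nu(y,z)=\lambda(y)\bar F(z,y)$.

**Assumption 2.1.**

1. $b\in C^1_b$, $\gamma\in C^2_b$ and $\inf\gamma>0$.
2. $\nu(y,dz)=f(y,z)\mu(dz)$, where $\mu$ is an atomless measure on $(0,\infty)$, $0<f\le1$, and $f$ is $C^2$ in $y$. The score $\sigma=\partial_y\log f$ satisfies $|\sigma|+|\partial_y\sigma|\le\Gamma(z)$, where $\Gamma(z)\ge1+z$ and $\int\Gamma^4d\mu<\infty$.
3. For some Borel function $\chi$ with $|\chi|\le\Gamma$, the function $v(y)=\int\chi(z)\nu(y,dz)$ satisfies $v'>0$ on $\mathbb R$.

This assumption is in force throughout. The Fisher information
$$
I(y)=\int\sigma(y,z)^2\,\nu(y,dz)
$$
is bounded and Lipschitz. It is strictly positive because $v'=\int\chi\sigma\,d\nu>0$.

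**Example 2.1.** Let $\log\lambda,\log\zeta\in C_b^2$. Condition 2 holds for exponential claims, $\bar F(z,y)=e^{-\zeta(y)z}$. It also holds for Pareto claims, $\bar F(z,y)=(1+\zeta(y)z)^{-p}$ with $p>4$. Condition 3 holds with $\chi=1$ if $\lambda'>0$, and with $\chi(z)=z$ if $(\lambda/\zeta)'>0$.

Let $P_Y$ be the law of the path of $Y$. By Bayes' formula, the conditional law of this path given $\mathcal G_t$ is proportional to $L_t(w)P_Y(dw)$, where
$$
L_t(w)=\prod_{T_i<t}f(w_{T_i},Z_i)\,\exp\Big(-n\int_0^t\lambda(w_s)\,ds\Big). \tag{2.2}
$$
Its marginal at time $t$ is the filter $\pi_t$, which is $\mathbb G$-predictable. The $\mathbb G$-dual predictable projection of $m$ is $n\,\pi_t(f(\cdot,z))\mu(dz)\,dt$ (see Brémaud, 1981). We write
$$
\operatorname{Cov}_t(u,w)=\pi_t(uw)-\pi_t(u)\pi_t(w).
$$
We also use the moving average estimator
$$
\bar v_t=\frac1{\sqrt n}\sum_{t-n^{-1/2}\le T_i<t}\chi(Z_i),\qquad \xi^n_t=v^{-1}(\bar v_t), \tag{2.3}
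$$
with $\xi_t^n=y_0$ if $\bar v_t\notin v(\mathbb R)$.

**Proposition 2.1.** *Fix $t\in(0,T]$. Then $\xi^n_t\to Y_t$ in probability. Moreover, there are random variables $\varepsilon_n\to0$ in probability such that*
$$
\Big|\sqrt n\operatorname{Cov}_t(u,w)-\frac{\gamma\,u'w'}{\sqrt I}(Y_t)\Big|\le K^2\varepsilon_n \tag{2.4}
$$
*simultaneously for all $u,w$ whose derivatives are bounded by $K$ and $\frac12$-Hölder with constant $K$.*

*Proof.* See Appendix A. ∎

In particular, the conditional variance of $Y_t$ is of order $n^{-1/2}$, so the claims do reveal the factor.

With retention $\alpha\in[0,\infty]$, the insurer pays $z\wedge\alpha$ of a claim $z$. We give $[0,\infty]$ its compact topology. In state $y$, the insurance and reinsurance premium rates are
$$
\begin{aligned}
c_n(y)&=n\Big(1+\frac{\theta_0}{\sqrt n}\Big)\int z\,\nu(y,dz),\\
q_n(y,\alpha)&=n\int\Big[\Big(1+\frac{\theta_1}{\sqrt n}\Big)(z-\alpha)_++\frac{\theta_2}{\sqrt n}(z-\alpha)_+^2\Big]\nu(y,dz),
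\end{aligned}
$$
where $\theta_0,\theta_1,\theta_2\ge0$ and $\theta_1+\theta_2>0$. The expected value principle (EVP) is the case $\theta_2=0$. The variance premium principle (VP) is the case $\theta_1=0$.

**Definition 2.1.** In the *observed regime*, strategies are $\mathbb F$-predictable processes with values in $[0,\infty]$, and the net premium rate is $p_t=c_n(Y_t)-q_n(Y_t,\alpha_t)$. In the *hidden regime*, strategies are $\mathbb G$-predictable and $p_t=\pi_t\big(c_n-q_n(\cdot,\alpha_t)\big)$.

The observed regime is the model of Brachetta and Ceci (2019). In both regimes the premium principles are applied to the dual predictable projection of $m$ in the available filtration.

With interest rate $r\in\mathbb R$, wealth evolves as
$$
dX_t=(rX_t+p_t)\,dt-\int(z\wedge\alpha_t)\,m(dt,dz).
$$
Initial wealth factors out of the criterion, so we take $X_0=0$. For $\eta>0$ the insurer minimizes
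$$
\mathbb E\big[e^{-\eta X_T/\sqrt n}\big].
$$
We call this expectation $J_n(\alpha)$ in the observed regime and $\hat J_n(\alpha)$ in the hidden regime. The infima are $V_n$ and $\hat V_n$. A sequence of strategies in the hidden regime is *asymptotically optimal* if $\hat J_n(\alpha^n)-\hat V_n\to0$.

## 3. HJB formulation

Put $\eta_t=\eta e^{r(T-t)}$ and
$$
\begin{aligned}
\rho(y,\alpha)&=\int(z\wedge\alpha)\,\nu(y,dz),\\
\ell(y,\alpha)&=\int\big[\theta_1(z-\alpha)_++\theta_2(z-\alpha)_+^2-\theta_0z\big]\nu(y,dz).
\end{aligned}
$$
Thus $\rho_n:=(c_n-q_n)/n=\rho-\ell/\sqrt n$. Since $|\partial_yf|\le\Gamma$ and $|\partial^2_yf|\le2\Gamma^2$, these functions of $y$ are bounded in $C_b^2$, uniformly in $\alpha$ and $n$. With $x=\eta_t(z\wedge\alpha)/\sqrt n$, let
$$
\psi_n(t,y,\alpha)=-\eta_t\sqrt n\,\rho_n+n\int(e^x-1)\,\nu(y,dz)=\eta_t\ell+n\int(e^x-1-x)\,\nu(y,dz). \tag{3.1}
$$

Let $\mathcal D$ be the class of $u\in C^{1,2}([0,T)\times\mathbb R)$ such that:

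- $u$ and $u_y$ are bounded and continuous on $[0,T]\times\mathbb R$;
- $(\partial_t+\mathcal L)u$ is bounded;
- $u_y$ is $\frac12$-Hölder in $y$, uniformly in $t$.

**Lemma 3.1.** *Let $u\in\mathcal D$ with $u(T,\cdot)=1$, and let $\alpha$ be a bounded strategy in the hidden regime. Put*
$$
\mathcal E_t=e^{-\eta_tX_t/\sqrt n},\qquad \mathcal C_t=\sqrt n\operatorname{Cov}_t\big(u(t,\cdot),\rho_n(\cdot,\alpha_t)\big).
$$
*Then*
$$
\hat J_n(\alpha)=u(0,y_0)+\mathbb E\int_0^T\mathcal E_t\Big[\big(\partial_tu+\mathcal Lu+\psi_nu\big)(t,Y_t,\alpha_t)+\eta_t\mathcal C_t\Big]dt. \tag{3.2}
$$
*In the observed regime, the same formula holds for $J_n(\alpha)$ without the term $\eta_t\mathcal C_t$.*

*Proof.* The number of claims is stochastically dominated by a Poisson variable, so $\sup_t\mathcal E_t$ and $\sup_t\mathcal E_t^{-1}$ have all moments. We have
$$
d\mathcal E_t=\mathcal E_{t-}\Big[-\eta_t\sqrt n\,\pi_t(\rho_n(\cdot,\alpha_t))\,dt+\int\big(e^{\eta_t(z\wedge\alpha_t)/\sqrt n}-1\big)m(dt,dz)\Big].
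$$
By Itô's formula, $\mathcal E_tu(t,Y_t)$ is the sum of an $\mathbb F$-martingale and a drift with rate
$$
\mathcal E_t\Big[\partial_tu+\mathcal Lu+\psi_nu+\eta_t\sqrt n\,u(t,Y_t)\big(\rho_n(Y_t,\alpha_t)-\pi_t(\rho_n(\cdot,\alpha_t))\big)\Big].
$$
Both $\mathcal E_t$ and $\alpha_t$ are $\mathcal G_t$-measurable. Conditioning the last term on $\mathcal G_t$ gives (3.2). In the observed regime this term is absent. ∎

Now define
$$
\psi(t,y,\alpha)=\eta_t\ell(y,\alpha)+\frac{\eta_t^2}2\int(z\wedge\alpha)^2\nu(y,dz),\qquad
\beta(t,y,\alpha)=\eta_t\,\frac{\gamma(y)\,\partial_y\rho(y,\alpha)}{\sqrt{I(y)}}. \tag{3.3}
$$
By Cauchy-Schwarz, $(\partial_y\rho)^2\le I\int z^2d\nu$. Hence $\psi$ and $\beta$ are bounded and continuous on $[0,T]\times\mathbb R\times[0,\infty]$. They are locally Lipschitz in $y$, uniformly in $(t,\alpha)$. Taylor's formula gives
$$
|\psi_n-\psi|\le Cn^{-1/2}\qquad\text{for }\alpha\le\sqrt n. \tag{3.4}
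$$
We call $\psi^*(t,y)=\min_\alpha\psi(t,y,\alpha)$ the *cost rate*. It is negative when the loading earned exceeds the cost of reinsurance and of the retained risk.

Lemma 3.1 and Proposition 2.1 suggest the following problems, for the observed and the hidden regime respectively:
$$
\partial_t\varphi+\mathcal L\varphi+\psi^*\varphi=0,\qquad\varphi(T,\cdot)=1, \tag{3.5}
$$
$$
\partial_t\hat\varphi+\mathcal L\hat\varphi+\min_{\alpha\in[0,\infty]}\big\{\psi\,\hat\varphi+\beta\,\hat\varphi_y\big\}=0,\qquad\hat\varphi(T,\cdot)=1. \tag{3.6}
$$

**Proposition 3.1.** *Problems (3.5) and (3.6) have unique solutions in $\mathcal D$, and both are bounded below by a positive constant. Put*
$$
S=\min_\alpha\big\{(\psi-\psi^*)\hat\varphi+\beta\hat\varphi_y\big\}.
$$
*Then*
$$
(\hat\varphi-\varphi)(t,y)=\mathbb E_{t,y}\int_t^Te^{\int_t^s\psi^*(\tau,Y_\tau)d\tau}S(s,Y_s)\,ds. \tag{3.7}
$$
*Moreover, for some Borel function $a(t,y)$ with $|a|\le\sup|\beta|$,*
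$$
\hat\varphi(t,y)=\mathbb E_{t,y}\Big[e^{\int_t^T\psi^*(s,Y^a_s)ds}\Big], \tag{3.8}
$$
*where $Y^a$ solves (2.1) with drift $b+a$. If $\psi^*(t,\cdot)$ is strictly decreasing (increasing) for every $t$, then so is $\hat\varphi(t,\cdot)$ for every $t<T$.*

*Proof.* See Appendix B. ∎

**Remark 3.1.** Write $\rho_2=\int(z\wedge\alpha)^2d\nu$, and consider the fully observed diffusion model $dx=(rx-\ell)\,dt-\sqrt{\rho_2}\,dB$. With the ansatz $e^{-\eta_tx}u(t,y)$, its HJB equation is (3.5) if $B$ and $W$ are independent. It is (3.6) if their correlation is $\partial_y\rho/\sqrt{I\rho_2}$. This number is the cosine, in $L^2(\nu(y,\cdot))$, between the retained claim and the score.

## 4. Optimal reinsurance strategy

By (3.6), the candidate retention minimizes
$$
\hat\psi=\psi+\beta\,\hat\varphi_y/\hat\varphi .
$$
Let $\hat\alpha(t,y)$ and $\alpha^*(t,y)$ be the smallest minimizers of $\hat\psi$ and $\psi$ on $[0,\infty]$. They are lower semicontinuous, hence Borel. Put
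$$
\kappa(t,y)=\frac{\gamma(y)}{\sqrt{I(y)}}\,\frac{\hat\varphi_y(t,y)}{\hat\varphi(t,y)}.
$$
Since $\rho(y,\alpha)=\int_0^\alpha\bar\nu(y,z)\,dz$ and $\mu$ is atomless,
$$
\partial_\alpha\hat\psi=\eta_t\Big[(\eta_t\alpha-\theta_1)\bar\nu(y,\alpha)-2\theta_2\int_\alpha^\infty\bar\nu(y,z)\,dz+\kappa\,\partial_y\bar\nu(y,\alpha)\Big]. \tag{4.1}
$$
Setting $\kappa=0$ gives $\partial_\alpha\psi$.

For comparisons we use the following condition, which says that a higher factor means more claims above each level:
$$
\partial_y\bar\nu(y,z)>0\qquad\text{for all }y\in\mathbb R,\ z>0. \tag{M}
$$

**Proposition 4.1.** *Assume (M).*

1. *At every point, $S$ has the same sign as $\hat\varphi_y$, and it vanishes exactly where $\hat\varphi_y$ does.*
2. *We have $\hat\alpha\ge\alpha^*$ where $\hat\varphi_y<0$, and $\hat\alpha\le\alpha^*$ where $\hat\varphi_y>0$.*
3. *If $\hat\varphi_y\neq0$ and $\alpha^*<\infty$ at a point, then $\alpha^*$ does not minimize $\hat\psi$ there.*

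*Proof.* By (M), $\beta$ is strictly increasing in $\alpha$, and it vanishes at $\alpha=0$. Also $\partial_\alpha\psi<0$ at $\alpha=0$. Hence $\alpha^*>0$ and $\psi(t,y,0)>\psi^*(t,y)$.

If $\hat\varphi_y<0$, the choice $\alpha=\alpha^*$ shows that $S<0$. If $\hat\varphi_y>0$, the expression defining $S$ is continuous and positive on the compact set $[0,\infty]$, so $S>0$. If $\hat\varphi_y=0$, then $S=0$.

The inequalities $\hat\psi(\hat\alpha)\le\hat\psi(\alpha^*)$ and $\psi(\alpha^*)\le\psi(\hat\alpha)$ imply $(\beta(\hat\alpha)-\beta(\alpha^*))\hat\varphi_y\le0$. This proves the second assertion. If $\alpha^*<\infty$, then $\partial_\alpha\psi(\alpha^*)=0$, and so $\partial_\alpha\hat\psi(\alpha^*)=\eta_t\kappa\,\partial_y\bar\nu(y,\alpha^*)$. This is nonzero when $\hat\varphi_y\ne0$. ∎

### 4.1. Expected value principle

Suppose that $\bar F>0$. Under the EVP we have $\alpha^*=\theta_1/\eta_t$. This is the limit of the retention found by Brachetta and Ceci (2019), which in our scaling is
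$$
\alpha_n^*(t)=\frac{\sqrt n}{\eta_t}\log\Big(1+\frac{\theta_1}{\sqrt n}\Big). \tag{4.2}
$$
In the hidden regime, (4.1) shows that an interior minimizer solves
$$
\eta_t\alpha=\theta_1-\kappa(t,y)\,\partial_y\log\big(\lambda(y)\bar F(\alpha,y)\big). \tag{4.3}
$$
The tail of the claim size distribution therefore enters the retention. For exponential claims,
$$
I=\lambda\big[(\lambda'/\lambda)^2+(\zeta'/\zeta)^2\big],\qquad
\partial_\alpha\hat\psi=\eta_t\bar\nu\,\big[(\eta_t-\kappa\zeta')\alpha-\theta_1+\kappa\lambda'/\lambda\big].
$$
Wherever $\eta_t>\kappa\zeta'$, the unique minimizer is thus
$$
\hat\alpha=\frac{(\theta_1-\kappa\lambda'/\lambda)_+}{\eta_t-\kappa\zeta'}. \tag{4.4}
$$

The retention (4.2) is always finite. With a hidden severity factor, the insurer may give up reinsurance altogether.

**Proposition 4.2.** *Under the EVP, take the exponential claims of Example 2.1 with $\lambda$ constant and $\zeta'<0$. If $\theta_0$ is large enough, then for every $\theta_1>0$ we have $\hat\alpha=\infty$ on a nonempty open set.*

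*Proof.* Here $\kappa\zeta'=-\gamma\zeta\lambda^{-1/2}\,\partial_y\log\hat\varphi$. Hence $\hat\psi$ is strictly decreasing in $\alpha$ on the open set where
$$
-\partial_y\log\hat\varphi>C_0:=\sup_{t,y}\frac{\eta_t\sqrt\lambda}{\gamma(y)\zeta(y)}.
$$
We show that this set is nonempty. Dropping nonnegative terms, and testing $\alpha=\infty$, gives
$$
0\le\psi^*+\theta_0\eta_t\lambda/\zeta\le\eta_t^2\lambda/\zeta^2 .
$$
The bound on $a$ in (3.8) does not involve the loadings. Thus, for fixed $A>0$ and $y$,
$$
\hat\varphi(T-A/\theta_0,y)\to e^{-A\eta\lambda/\zeta(y)}\qquad\text{as }\theta_0\to\infty,
$$
uniformly in $\theta_1$. Choose $A$ with $A\eta\lambda\,(1/\zeta(1)-1/\zeta(0))>C_0$, and apply the mean value theorem on $[0,1]$. ∎

### 4.2. Variance premium principle

Under the VP, equation (4.3) holds with $\theta_1$ replaced by $2\theta_2\int_\alpha^\infty\bar F(z,y)\,dz/\bar F(\alpha,y)$. For exponential claims this equals $2\theta_2/\zeta$. Wherever $\eta_t>\kappa\zeta'$, we obtain
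$$
\hat\alpha=\frac{(2\theta_2/\zeta-\kappa\lambda'/\lambda)_+}{\eta_t-\kappa\zeta'},\qquad\text{whereas}\qquad\alpha^*=\frac{2\theta_2}{\eta_t\zeta}.
$$

## 5. Verification Theorem

We first collect estimates that are uniform over strategies. A strategy is called *capped* if $\alpha\le\sqrt n$.

**Lemma 5.1.** *The following hold with constants independent of $n$ and $\alpha$.*

1. *For every strategy, $\hat J_n(\alpha\wedge\sqrt n)\le e^{C/n}\hat J_n(\alpha)$, and likewise for $J_n$.*
2. *For capped strategies in either regime and every $p\in\mathbb R$, $\sup_t\mathbb E[\mathcal E_t^p]\le C_p$.*
3. *For fixed $u\in\mathcal D$, the process $\mathcal C$ of Lemma 3.1 satisfies $\mathbb E\int_0^T\mathcal C_t^2\,dt\le C$.*

*Proof.* Capping reduces the retained claims and raises the reinsurance premium rate by at most $\sup_yq_n(y,\sqrt n)$. This is $O(n^{-1/2})$, because $(z-\sqrt n)_+\le z^4n^{-3/2}$ and $(z-\sqrt n)_+^2\le z^4/n$. The first assertion follows.

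For a capped strategy, the variable $x$ in (3.1) is bounded by $\sup_t\eta_t$. In the hidden regime, the $\mathbb G$-drift rate of $\mathcal E^p$ is
$$
\mathcal E^p_t\;\pi_t\Big(p\eta_t\ell+n\int(e^{px}-1-px)\,d\nu\Big)\le C\,\mathcal E_t^p .
$$
Gronwall's lemma gives the second assertion. In the observed regime, use $\mathbb F$ and replace $\pi_t$ by evaluation at $Y_t$.

For the third, write $\rho_n(y,\alpha)=\int g_n(z,\alpha)\,\nu(y,dz)$, where $|g_n|\le C\Gamma^2$. For fixed $n$, the process $\mathcal C$ is bounded and $\mathbb G$-predictable. Let $A=\mathbb E\int_0^T\mathcal C_t^2dt$ and
$$
M_t=\frac1{\sqrt n}\int_0^t\!\!\int\mathcal C_s\,g_n(z,\alpha_s)\big[m(ds,dz)-n\,\pi_s(f(\cdot,z))\mu(dz)\,ds\big].
$$
This is a $\mathbb G$-martingale with $\mathbb E[M_t^2]\le CA$. It has finite variation, and its $\mathbb F$-drift rate is
$$
\sqrt n\,\mathcal C_t\big(\rho_n(Y_t,\alpha_t)-\pi_t(\rho_n(\cdot,\alpha_t))\big).
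$$
Apply the product rule to $M_tu(t,Y_t)$ and condition on $\mathcal G_t$, as in Lemma 3.1. We get
$$
\mathbb E[M_Tu(T,Y_T)]=\mathbb E\int_0^TM_t\,(\partial_t+\mathcal L)u(t,Y_t)\,dt+A .
$$
Hence $A\le C\sqrt A$. ∎

Define $\Delta=\hat\varphi\,(\hat\psi-\min_\alpha\hat\psi)$. This function is nonnegative, bounded and continuous on $[0,T]\times\mathbb R\times[0,\infty]$.

**Theorem 5.1 (Verification Theorem).** *Under Assumption 2.1, the following hold as $n\to\infty$.*

1. *$V_n\to\varphi(0,y_0)$ and $\hat V_n\to\hat\varphi(0,y_0)$.*
2. *The strategies $\alpha^n_t=\hat\alpha(t,\xi_t^n)\wedge\sqrt n$, with $\xi^n$ given by (2.3), are asymptotically optimal in the hidden regime.*
3. *Every asymptotically optimal sequence satisfies $\Delta(t,Y_t,\alpha_t^n)\to0$ in $dt\otimes\mathbb P$-measure.*

*Proof.* Let $\alpha^n$ be any sequence of capped strategies in the hidden regime. Lemma 3.1 with $u=\hat\varphi$, together with (3.6), gives
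$$
\hat J_n(\alpha^n)=\hat\varphi(0,y_0)+\mathbb E\int_0^T\mathcal E_t\big[\Delta(t,Y_t,\alpha^n_t)+e_t^n\big]dt,
$$
where
$$
e^n_t=\big[(\psi_n-\psi)\hat\varphi-\beta\hat\varphi_y\big](t,Y_t,\alpha_t^n)+\eta_t\mathcal C_t .
$$
Estimate (2.4) is uniform in the test functions, so it applies to $\hat\varphi(t,\cdot)$ and $\rho_n(\cdot,\alpha^n_t)$. Also $\partial_y\rho_n\to\partial_y\rho$ uniformly. Together with (3.4), this shows that $e^n_t\to0$ in probability for each $t>0$.

By Lemma 5.1, $e^n$ is bounded in $L^2(dt\otimes\mathbb P)$, so it tends to zero in $L^{3/2}$. By the same lemma, $\mathcal E$ is bounded in $L^3$. Hölder's inequality yields
$$
\hat J_n(\alpha^n)=\hat\varphi(0,y_0)+\mathbb E\int_0^T\mathcal E_t\,\Delta(t,Y_t,\alpha^n_t)\,dt+o(1). \tag{5.1}
$$
Apply this to the capped versions of $1/n$-optimal strategies. Since $\Delta\ge0$, the first part of Lemma 5.1 gives $\liminf\hat V_n\ge\hat\varphi(0,y_0)$.

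Now take $\alpha^n_t=\hat\alpha(t,\xi^n_t)\wedge\sqrt n$. We have $\Delta(t,\xi_t^n,\hat\alpha(t,\xi_t^n))=0$ and $\xi_t^n\to Y_t$ in probability. Moreover, $\Delta$ is uniformly continuous on each set $[0,T]\times[-R,R]\times[0,\infty]$. Hence $\Delta(t,Y_t,\alpha_t^n)\to0$ boundedly in measure, and (5.1) gives $\hat J_n(\alpha^n)\to\hat\varphi(0,y_0)$. This proves the convergence of $\hat V_n$ and the second assertion.

For $V_n$, repeat the argument with $u=\varphi$, without the covariance term, using the strategy $\alpha^*(t,Y_t)\wedge\sqrt n$.

Finally, let $\alpha^n$ be asymptotically optimal. Capping preserves this property, and it changes $\Delta(t,Y_t,\alpha^n_t)$ by a quantity tending to zero. We may therefore assume that $\alpha^n$ is capped. By (5.1) and Lemma 5.1,
$$
\Big(\mathbb E\int_0^T\sqrt\Delta\,dt\Big)^2\le\mathbb E\int_0^T\mathcal E_t\Delta\,dt\;\cdot\;\mathbb E\int_0^T\mathcal E_t^{-1}dt\longrightarrow0 .\qquad∎
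$$

**Remark 5.1.** Suppose that premia and strategies use the claims of a whole market of size $n/p$, of which the portfolio is a fixed share $p\in(0,1]$. The filter then depends on the pooled claims, and Proposition 2.1 applies with $n/p$ in place of $n$. The rest of the proof is unchanged. Theorem 5.1 therefore holds with $\beta$ replaced by $\sqrt p\,\beta$.

## 6. The value of observing the factor

The insurer's certainty equivalent in the observed regime, minus that in the hidden regime, is
$$
\mathcal V_n=\frac{\sqrt n}{\eta}\log\frac{\hat V_n}{V_n}.
$$
The total safety loading in the premia is also of order $\sqrt n$.

**Theorem 6.1.** *Suppose that Assumption 2.1 and (M) hold.*

1. *The identity $\hat\varphi=\varphi$ holds on all of $[0,T]\times\mathbb R$ if and only if $\psi^*$ does not depend on $y$.*
2. *If $\psi^*(t,\cdot)$ is strictly decreasing for every $t$, then $\lim\mathcal V_n/\sqrt n<0$. If it is strictly increasing for every $t$, then $\lim\mathcal V_n/\sqrt n>0$.*
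3. *Under the EVP, the retention (4.2) is asymptotically optimal in the hidden regime if and only if $\psi^*$ does not depend on $y$.*

*Proof.* If $\psi^*$ does not depend on $y$, then $\exp\int_t^T\psi^*ds$ solves both (3.5) and (3.6). In that case $\hat\varphi=\varphi$ and $\hat\varphi_y\equiv0$. Conversely, $\hat\varphi_y\equiv0$ implies $\psi^*=-\partial_t\log\hat\varphi$, which does not depend on $y$. If $\hat\varphi=\varphi$, subtracting the two equations gives $S\equiv0$, and so $\hat\varphi_y\equiv0$ by Proposition 4.1. This proves the first assertion.

Suppose that $\psi^*$ is strictly decreasing in $y$. By Proposition 3.1, for each $s<T$ the function $\hat\varphi_y(s,\cdot)$ is nonpositive, and it is negative on a nonempty open set. By Proposition 4.1, the same is true of $S(s,\cdot)$. For $s>0$ the law of $Y_s$ has full support, so (3.7) gives $\hat\varphi(0,y_0)<\varphi(0,y_0)$. Theorem 5.1 then gives $\lim\mathcal V_n/\sqrt n<0$. The increasing case is symmetric.

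The strategies (4.2) are capped for large $n$ and converge uniformly to $\theta_1/\eta_t$. By (5.1) and Theorem 5.1, they are asymptotically optimal exactly when $\Delta(t,Y_t,\theta_1/\eta_t)=0$ almost everywhere. By Proposition 4.1, continuity and full support, this is equivalent to $\hat\varphi_y\equiv0$. ∎

**Example 6.1.** Take the EVP, $r=0$ and $\lambda'>0$. Let the claim size $Z$ have unbounded support and a law that does not depend on $y$. Then (M) holds, and
$$
\psi^*=\eta\lambda(y)\,(\bar\theta-\theta_0)\,\mathbb E[Z],\qquad
\bar\theta=\frac{\theta_1\mathbb E[(Z-\theta_1/\eta)_+]+\frac\eta2\mathbb E[(Z\wedge\theta_1/\eta)^2]}{\mathbb E[Z]}\in(0,\theta_1).
$$
The business is preferred to no business, that is $\varphi(0,y_0)<1$, exactly when $\theta_0>\bar\theta$. So in the limit, observing the factor harms the insurer precisely when the business is worth writing. Both signs occur with $\theta_0<\theta_1$.

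Under the EVP, the harmful effect of observation does not require a limit.

**Proposition 6.1.** *Assume (M) and the EVP, and fix $n\ge1$. If $\psi_n^*(t,y):=\psi_n(t,y,\alpha_n^*(t))$ is strictly decreasing in $y$ for every $t$, then $\hat V_n<V_n$.*

*Proof.* We have $\partial_\alpha\psi_n=\eta_t\bar\nu\,(\sqrt n\,e^{\eta_t\alpha/\sqrt n}-\sqrt n-\theta_1)$, so $\alpha_n^*$ minimizes $\psi_n$. Let $\varphi_n\in\mathcal D$ solve (3.5) with $\psi_n^*$ in place of $\psi^*$. By Appendix B, it exists and is strictly decreasing in $y$ for $t<T$.

Lemma 3.1 gives $J_n(\alpha)\ge\varphi_n(0,y_0)$ for bounded $\alpha$. Capping at a level $A\to\infty$, as in Lemma 5.1, extends this to all strategies. Thus $V_n\ge\varphi_n(0,y_0)$.

By (M), the integral $\int(e^x-1)\,d\nu$ is increasing in $y$. Hence (3.1) shows that $\rho_n(\cdot,\alpha_n^*(t))$ is strictly increasing. For $t>0$, the filter is equivalent to the law of $Y_t$ and so is not a point mass. With $u=\varphi_n$ and $\alpha=\alpha_n^*$, we therefore have $\mathcal C_t<0$ on $(0,T)$. Now (3.2) gives $\hat J_n(\alpha_n^*)<\varphi_n(0,y_0)$. ∎

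## A. Appendix

The change of variable $y\mapsto\int_0^ydu/\gamma(u)$ preserves Assumption 2.1 and the class $\mathcal D$, up to constants. It also preserves the expression $\gamma u'w'/\sqrt I$. In both appendices we may therefore assume that $\gamma=1$.

*Proof of Proposition 2.1.* Write $\tilde m=m-n\,\nu(Y_s,dz)\,ds$.

*Step 1: a preliminary estimate.* Let $s>n^{-1/2}$. Given $Y$, the variable $\bar v_s$ has mean $\sqrt n\int_{s-n^{-1/2}}^sv(Y_\tau)\,d\tau$, variance at most $Cn^{-1/2}$, and fourth cumulant at most $Cn^{-3/2}$. Since $v$ is Lipschitz,
$$
\mathbb E|\bar v_s-v(Y_s)|^4\le C/n. \tag{A.1}
$$
In particular, $\xi^n_t\to Y_t$ in probability.

Fix $R>0$. From now on $n$ is large and constants may depend on $R$. Put
$$
\delta=n^{-3/8},\quad t_0=t-\delta,\quad\xi=\xi^n_{t_0},\quad U_s=Y_s-\xi,\quad B=\{\bar v_{t_0}\in v([-R,R])\}\in\mathcal G_{t_0}.
$$
Write $\|V\|_p$ for the $L^p$ norm of $\mathbf 1_BV$. By (A.1), $\liminf\mathbb P(B)\ge\mathbb P(|Y_t|<R)$.

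The function $v$ is increasing, and $v'$ is bounded away from zero on $[-R-1,R+1]$. Hence on $B$,
$$
|U_{t_0}|\wedge1\le C|\bar v_{t_0}-v(Y_{t_0})|.
$$
The event $B\cap\{|U_{t_0}|>1\}$ thus has probability $O(1/n)$. By Hölder's inequality and the bounded sixteenth moment of $Y_{t_0}$, it contributes $O(n^{-3/4})$ to $\|U_{t_0}\|_4^4$. Its complement contributes $O(1/n)$. Adding the increment of $Y$, we obtain
$$
\|U_s\|_4\le C\sqrt\delta,\qquad t_0\le s\le t. \tag{A.2}
$$

*Step 2: integration by parts.* On $B$, let $k=\sqrt{nI(\xi)}$, so that $c\sqrt n\le k\le C\sqrt n$ for some $c>0$. For $s\le t$ put
$$
h(s)=\frac{\sinh\big(k(s-t_0)_+\big)}{\sinh(k\delta)}.
$$
Time integrals below are over $(t_0,t]$, and $h'(t_0)$ is the right derivative. On this interval $h''=k^2h$, $h'\ge0$ and $\int h'=h(t)=1$. Since $k\delta\ge cn^{1/8}$,
$$
0\le h(s)\le e^{-c\sqrt n(t-s)},\qquad|h'(t)-k|+h'(t_0)\le C,\qquad\int(h')^2\le h'(t)\le C\sqrt n. \tag{A.3}
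$$
The function $h$ is $\mathcal G_{t_0}$-measurable, so we can define
$$
D=\int\big(h'-b'(Y_s)h\big)\,dW_s-\iint h\,\sigma(Y_s,z)\,\tilde m(ds,dz).
$$
The Itô isometries and (A.3) give $\|D\|_2\le Cn^{1/4}$. We claim that on $B$,
$$
\mathbb E[D\mid\mathcal G_t]=0,\qquad\mathbb E[Y_tD\mid\mathcal G_t]=1. \tag{A.4}
$$

Freeze the claim history, so that $h$ and the functional $L_t$ in (2.2) are deterministic. This is legitimate in the $dW$ integral, which can be written pathwise in terms of $W$ and $\int b'(Y)\,dW$ by integrating by parts in time. Let $\Phi(w)=u(w_t)L_t(w)$, with $u(y)=1$ or $u(y)=y$.

By Girsanov's theorem, the law of $Y+\epsilon h$ has a density with respect to $P_Y$, namely the stochastic exponential of
$$
\int\big(\epsilon h'+b(Y_s-\epsilon h)-b(Y_s)\big)dW_s .
$$
The integrand divided by $\epsilon$ is bounded and converges as $\epsilon\to0$. The density is therefore differentiable in $L^2$ at $\epsilon=0$, and
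$$
\int\partial_h\Phi\,dP_Y=\int\Phi\cdot\Big(\int(h'-b'h)\,dW\Big)dP_Y ,
$$
where $\partial_h$ is the derivative in the direction $h$. Since $\lambda'=\int\sigma\,d\nu$, we have $\partial_hL_t=L_t\iint h\sigma\,d\tilde m$. Dividing by $\int L_t\,dP_Y$ gives $\mathbb E[u(Y_t)D\mid\mathcal G_t]=\pi_t(u')$, which is (A.4).

*Step 3: expansion of $D$.* The variable
$$
G=\iint h\,\sigma(\xi,z)\big[m(ds,dz)-n\,\nu(\xi,dz)\,ds\big]
$$
is $\mathcal G_t$-measurable. By Taylor's formula,
$$
\int\sigma(\xi,z)\big(f(Y_s,z)-f(\xi,z)\big)\mu(dz)=I(\xi)U_s+\omega_s,\qquad|\omega_s|\le CU_s^2 .
$$
Consequently,
$$
\iint h\,\sigma(\xi,z)\,\tilde m(ds,dz)=G-k^2\int hU_s\,ds-n\int h\,\omega_s\,ds .
$$
On the other hand, $dW=dU-b(Y)\,ds$ and $h''=k^2h$ give
$$
\int h'\,dW=h'(t)U_t-h'(t_0)U_{t_0}-k^2\int hU_s\,ds-\int h'b(Y_s)\,ds .
$$
The terms in $k^2$ cancel in $D$. Thus $D=kU_t-G+\mathcal R$, where
$$
\begin{aligned}
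\mathcal R={}&(h'(t)-k)U_t-h'(t_0)U_{t_0}-\int h'b(Y_s)\,ds-\int b'(Y_s)h\,dW_s\\
&+n\int h\,\omega_s\,ds-\iint h\,\big(\sigma(Y_s,z)-\sigma(\xi,z)\big)\tilde m(ds,dz).
\end{aligned}
$$
By (A.2) and (A.3), the first four terms are bounded in $\|\cdot\|_2$. By Minkowski's inequality, the fifth has norm at most $C\sqrt n\,\delta=Cn^{1/8}$. By the isometry, the sixth has norm at most $C(\sqrt n\,\delta)^{1/2}$. Hence $\|\mathcal R\|_2\le Cn^{1/8}$.

*Step 4: conclusion.* Let $\hat Y=\mathbb E[Y_t\mid\mathcal G_t]$ and $\Sigma=\operatorname{Var}(Y_t\mid\mathcal G_t)$. On $B$, the first identity in (A.4) gives
$$
k(Y_t-\hat Y)=D-\mathcal R+\mathbb E[\mathcal R\mid\mathcal G_t].
$$
So $\|Y_t-\hat Y\|_2\le Cn^{-1/4}$. The two identities together give
$$
1=\mathbb E[(Y_t-\hat Y)D\mid\mathcal G_t]=k\Sigma+\mathbb E[(Y_t-\hat Y)\mathcal R\mid\mathcal G_t],
$$
and therefore
$$
\big\|\sqrt{nI(\xi)}\,\Sigma-1\big\|_1\le Cn^{-1/8}. \tag{A.5}
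$$
Also $\|Y_t-\hat Y\|_3\le2\|U_t\|_3\le Cn^{-3/16}$. By Cauchy-Schwarz,
$$
\mathbb E\big[\mathbf 1_B|Y_t-\hat Y|^{5/2}\big]\le Cn^{-1/4}\,n^{-9/32}=o(n^{-1/2}). \tag{A.6}
$$
Since $R$ is arbitrary, (A.2), (A.5) and (A.6) show that, in probability,
$$
\hat Y\to Y_t,\qquad\sqrt n\,\Sigma\to I(Y_t)^{-1/2},\qquad\sqrt n\,\mathbb E\big[|Y_t-\hat Y|^{5/2}\mid\mathcal G_t\big]\to0 .
$$
For $u,w$ as in the statement, expansion about $\hat Y$ gives
$$
\big|\operatorname{Cov}_t(u,w)-u'(\hat Y)w'(\hat Y)\,\Sigma\big|\le3K^2\,\mathbb E\big[|Y_t-\hat Y|^{5/2}\mid\mathcal G_t\big].
$$
Finally, $|u'w'(\hat Y)-u'w'(Y_t)|\le2K^2|\hat Y-Y_t|^{1/2}$. This proves (2.4). ∎

## B. Appendix

*Proof of Proposition 3.1.* Problems (3.5) and (3.6), and the problem for $\varphi_n$ in Proposition 6.1, have the form
$$
(\partial_t+\mathcal L)u+H(t,y,u,u_y)=0,\qquad u(T,\cdot)=1 .
$$
Here $H$ is continuous, $H(t,y,0,0)=0$, and $H$ is uniformly Lipschitz in its last two arguments. It is Lipschitz in $y$ on bounded sets.

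*Existence.* Let $P_s$ be the heat semigroup, and consider the map
$$
u\mapsto1+\int_t^TP_{s-t}\big[b\,u_y+H(s,\cdot,u,u_y)\big]ds
$$
on functions with $u,u_y$ bounded and continuous. We have $\|\partial_yP_sg\|_\infty\le s^{-1/2}\|g\|_\infty$. For large $N$, the map is therefore a contraction for the norm $\sup e^{-N(T-t)}(|u|+|u_y|)$.

The $\frac12$-Hölder seminorm of $\partial_yP_sg$ is at most $Cs^{-3/4}\|g\|_\infty$, so the fixed point has a uniformly Hölder gradient. The source term is then bounded, continuous, and locally Hölder in $y$ uniformly in time. The heat potential of such a source is a classical solution (Friedman, 1964, Chapter 1). Hence the fixed point belongs to $\mathcal D$ and solves the problem.

*Uniqueness and positivity.* A one-dimensional equation with unit diffusion coefficient and bounded Borel drift has a pathwise unique strong solution (Zvonkin, 1974). Suppose that $w\in\mathcal D$ satisfies
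$$
(\partial_t+\mathcal L)w+a\,w_y+a_0w+g=0
$$
with $a,a_0,g$ bounded and Borel. Itô's formula along $Y^a$ gives
$$
w(t,y)=\mathbb E_{t,y}\Big[e^{\int_t^Ta_0}\,w(T,Y^a_T)+\int_t^Te^{\int_t^sa_0}\,g(s,Y_s^a)\,ds\Big]. \tag{B.1}
$$
By the properties of $H$, any solution satisfies such an equation with $g=0$, and so does the difference of two solutions. This gives a positive lower bound and uniqueness.

*Representations.* Equation (3.6) can be written $(\partial_t+\mathcal L)\hat\varphi+\psi^*\hat\varphi+S=0$. Applying (B.1) to $\hat\varphi-\varphi$ gives (3.7). Since $\hat\varphi>0$, we have $|S|\le|\hat\varphi_y|\sup|\beta|$. Take $a=S/\hat\varphi_y$, with $a=0$ where $\hat\varphi_y=0$. Then (B.1) gives (3.8).

*Monotonicity.* By pathwise uniqueness, the solutions $Y^a$ started from $y<y'$ with the same Brownian motion remain ordered. By continuity, they are strictly ordered on an initial interval. Thus (3.8) transfers strict monotonicity from $\psi^*$ to $\hat\varphi$. The same argument, with $a=0$, applies to $\varphi_n$. ∎

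## References

Bäuerle, N. and Leimcke, G. (2021). Robust optimal investment and reinsurance problems with learning. *Scandinavian Actuarial Journal*. arXiv:2001.11301.

Brachetta, M., Callegaro, G., Ceci, C. and Sgarra, C. (2024). Optimal reinsurance via BSDEs in a partially observable model with jump clusters. *Finance and Stochastics*, 28. arXiv:2207.05489.

Brachetta, M. and Ceci, C. (2019). Optimal excess-of-loss reinsurance for stochastic factor risk models. *Risks*, 7(2). arXiv:1904.05422.

Brachetta, M. and Ceci, C. (2020). A BSDE-based approach for the optimal reinsurance problem under partial information. *Insurance: Mathematics and Economics*, 95. arXiv:1910.05999.

Brémaud, P. (1981). *Point Processes and Queues: Martingale Dynamics*. Springer.

Friedman, A. (1964). *Partial Differential Equations of Parabolic Type*. Prentice-Hall.

Gennotte, G. (1986). Optimal portfolio choice under incomplete information. *Journal of Finance*, 41:733–746.

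Hirshleifer, J. (1971). The private and social value of information and the reward to inventive activity. *American Economic Review*, 61:561–574.

Iglehart, D. L. (1969). Diffusion approximations in collective risk theory. *Journal of Applied Probability*, 6:285–292.

Katzur, R., Bobrovsky, B. Z. and Schuss, Z. (1984). Asymptotic analysis of the optimal filtering problem for one-dimensional diffusions measured in a low noise channel, Part I. *SIAM Journal on Applied Mathematics*, 44:591–604.

Liang, X., Liang, Z. and Young, V. R. (2020). Optimal reinsurance under the mean-variance premium principle to minimize the probability of ruin. *Insurance: Mathematics and Economics*, 92. arXiv:2007.02547.

Liang, Z. and Bayraktar, E. (2014). Optimal reinsurance and investment with unobservable claim size and intensity. *Insurance: Mathematics and Economics*, 55:156–166.

Picard, J. (1986). Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. *SIAM Journal on Applied Mathematics*, 46:1098–1125.

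Zvonkin, A. K. (1974). A transformation of the phase space of a diffusion process that removes the drift. *Mathematics of the USSR-Sbornik*, 22:129–149.
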